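\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{The Exact State Exponent of Adaptive FIFO Entropy Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over a fixed alphabet, the tabled ANS (tANS) with $N$ states loses $O(1/N)$ bits per symbol even if the probabilities change at every symbol, but it works as a stack. Arithmetic coding works as a queue (FIFO) but uses about $N^2$ states for the same guarantee. We determine the optimal exponent for FIFO encoders. Fix an alphabet size $\sigma\ge2$ and a lower bound $\theta\in(0,1/\sigma)$ on the probabilities. Among $N$-state FIFO encoders that receive a new probability table with each symbol, the least worst-case redundancy is $N^{-1/\gamma_\sigma+o(1)}$ bits per symbol, and the least expected redundancy is $N^{-2/\gamma_\sigma+o(1)}$. For $\sigma\ge3$,
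$$\gamma_\sigma=\frac{(\sigma-1)^2}{\sigma\ln\sigma}\sum_{j\ge1}h(\sigma^{-j}),$$
where $h$ is the binary entropy in nats. The constant $\gamma_2=1.57\ldots$ is the value of an explicit variational problem. The upper bounds are attained with decoders that also have $N$ states. The lower bounds rest on an entropy inequality for recursively partitioned random sets. If the table never changes, our construction attains worst-case redundancy $N^{-1+o(1)}$. The results concern the number of states, not the running time.

\medskip
\noindent\textbf{Keywords:} asymmetric numeral systems, arithmetic coding, adaptive coding, finite-state encoder, redundancy, entropy inequality
\end{abstract}

\section{Introduction}

Duda's \emph{asymmetric numeral systems} (ANS)~\cite{Duda} keep one number as their state, whereas arithmetic coding~\cite{WNC} keeps two, the ends of an interval. With $r$-bit numbers, a fixed alphabet, and probabilities bounded away from zero, both methods lose $O(2^{-r})$ bits per symbol~\cite{HV,Kosolobov}. In terms of the number $N$ of states, this is $O(1/N)$ for the tabled ANS (tANS) and about $N^{-1/2}$ for arithmetic coding. The small state space is what allows one to tabulate ANS.

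The drawback of ANS is that symbols are decoded in the order opposite to that of encoding. This is especially inconvenient in adaptive compression, where the probabilities of a symbol are computed from the preceding symbols. Kosolobov~\cite{Kosolobov}, who proved the worst-case bound $\frac{\sigma}{N}\log e$ for tANS on $\sigma$ symbols, singled out as the main open problem on ANS the construction of a first-in first-out (FIFO) encoder that performs equally well, with adaptive coding among the motivations. We settle this problem, up to factors $N^{o(1)}$, when performance is measured by the trade-off between states and redundancy, the alphabet is fixed, and all probabilities are at least a fixed $\theta\in(0,1/\sigma)$.

Our main result (Theorems~\ref{thm:upper} and~\ref{thm:lower}) is that, in this setting, the least redundancy per symbol of an adaptive FIFO encoder with $N$ states is
$$N^{-1/\gamma_\sigma+o(1)}\ \text{ in the worst case}\qquad\text{and}\qquad N^{-2/\gamma_\sigma+o(1)}\ \text{ in expectation}.$$
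The constants $\gamma_\sigma$ are defined in Section~\ref{sec:prelim}. They lie strictly between $1$ and $2$; for example,
$$\gamma_2=1.57\ldots,\qquad \gamma_3=1.52\ldots,\qquad \gamma_4=1.48\ldots,\qquad \gamma_{256}=1.17\ldots.$$
Thus, where ANS uses $r$ bits of memory and arithmetic coding uses $2r$, an adaptive FIFO encoder needs $(\gamma_\sigma+o(1))r$ bits, and this many suffice. The lower bound allows arbitrary transitions, arbitrary decoding delay, and a decoder with unlimited memory. The upper bound is attained with a decoder as small as the encoder. The construction is asymptotic and uses the probabilistic method; we make no claim about its practical speed.

Our second result shows that the gap between FIFO encoders and tANS comes from frequent changes of the probabilities. If they change only once in $m$ symbols, the exponent $\gamma_\sigma$ can be replaced by $1+1/(m\ln\sigma)$. If they never change, there is a FIFO encoder and decoder with $N$ states each and worst-case redundancy $N^{-1+o(1)}$ (Theorem~\ref{thm:static}).

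Other bounds for tANS and its generalizations, all with the reversed decoding order, appear in~\cite{SDB,YI}. FIFO codes with several code tables have been studied for a fixed source~\cite{HI,SKM}. Draper and Saad~\cite{DS} study the trade-off between space and entropy loss in the related problem of random sampling. The closest work on coding is by Shayevitz, Meron, Feder, and Zamir~\cite{SMFZ}, who relate redundancy to delay rather than to memory. We use their view of an encoder as a system of nested unions of intervals and their notion of instantaneous redundancy. Our treatment of pending bits is a relative of their fictitious symbols.

The closest combinatorial work is the bound of Kane and Tao~\cite{KT} on the number of ways to partition a member of a set family into other members. It concerns a single partition, whereas the exact exponent requires an inequality for a whole tree of partitions (Theorem~\ref{thm:entropy}). Our encoder, like their extremal example, uses all subsets of prescribed sizes. The proof of the inequality reveals random sets one element at a time, a standard method used, for instance, in~\cite{Gilmer}.

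Section~\ref{sec:prelim} defines the model and the exponents. Section~\ref{sec:encoder} describes the encoder. Section~\ref{sec:analysis} proves the matching upper and lower bounds. Section~\ref{sec:static} treats rarely changing probabilities, and Section~\ref{sec:conclusion} lists open problems.

\section{Preliminaries}\label{sec:prelim}

We write $[i..j)$ for $\{i,i+1,\ldots,j-1\}$ and $\log$ for the binary logarithm. Entropies $H(\cdot)$ of random variables are in nats. Fix $\sigma\ge2$ and $0<\theta<1/\sigma$; all asymptotic notation may depend on these two numbers. A \emph{table} is a distribution $p$ on $[0..\sigma)$ with $p(a)\ge\theta$ for all $a$. An \emph{input} is a sequence of pairs $(p_1,a_1),(p_2,a_2),\ldots$ of tables and symbols. The \emph{cost} of an input of length $t$ is $\sum_{i\le t}\log(1/p_i(a_i))$.

An \emph{encoder} is a deterministic automaton with $N$ states, one of them initial. On reading $(p,a)$, it appends a possibly empty word, from some finite set of binary words, to the output and changes its state. The transition is an arbitrary function of the state, $p$, and $a$. The output cannot be altered afterwards. Hence buffered symbols, pending bits, and counters are all part of the state. The memory of the model that supplies the tables is not.

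The encoder is \emph{FIFO} if there is a deterministic decoder that, for every infinite input, reads the output from left to right, receives $p_i$ only after reporting $a_{i-1}$, and reports each $a_i$ after reading finitely many bits. The decoder \emph{has $N$ states} if the information it keeps from one symbol to the next takes at most $N$ values.

The encoder has \emph{worst-case redundancy} at most $\varepsilon$ if, for some constant $C$, every input of every length $t$ satisfies
\begin{equation}\label{eq:red}
\text{output length}-\text{cost}\le\varepsilon t+C.
\end{equation}
It has \emph{expected redundancy} at most $\varepsilon$ if \eqref{eq:red} holds in expectation for every random input in which $a_i$ has distribution $p_i$ given $p_i$ and the preceding pairs. For comparison, the bound of~\cite{Kosolobov} for tANS (with the simplified precise initialization) is proved step by step, so it remains valid when the table changes at each step. Rounding the tables to frequencies $f_a\ge p(a)(N-\sigma)$ gives \eqref{eq:red} with $\varepsilon=O(1/N)$ for this non-FIFO encoder.

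Let $\eta(x)=-x\ln x$ and $h(x)=\eta(x)+\eta(1-x)$. For a function $g$ on $[0,1]$, put $g^+(x)=\sum_{j\ge0}g(x\sigma^{-j})$. For $\sigma=2$, a \emph{schedule} is a finite sequence $1=x_0\ge x_1\ge\dots\ge x_k\ge0$. For $\sigma\ge3$, the only schedule is the one with $k=0$. Define
\begin{equation}\label{eq:gamma}
\av{g}=\sum_{i=1}^k2^{-i}\bigl(g(x_i)+g^+(x_{i-1}-x_i)\bigr)+2^{-k}g^+(x_k/\sigma),
\qquad
\gamma_\sigma=\inf_{\text{schedules}}\frac{\av{h}}{\av{\eta}}.
\end{equation}
For $\sigma\ge3$, we have $\av\eta=\sigma\ln\sigma/(\sigma-1)^2$, which gives the formula in the abstract. Since $\eta(1-x)\le x$,
\begin{equation}\label{eq:gamma-bound}
0<\gamma_\sigma-1\le\frac{\sigma-1}{\sigma\ln\sigma}\qquad(\sigma\ge3).
\end{equation}
In Section~\ref{sec:potential}, we prove that $1.57\le\gamma_2<1.5724$.

\section{A FIFO Encoder}\label{sec:encoder}

Like an arithmetic encoder, ours maintains a set $A\subset[0,1)$ and splits it in the proportions given by the table. An interval is expensive to remember because both its ends are known to $r$ bits. We cut only at a few permitted points and correct the measures of the parts by handing out many short intervals of fixed generic lengths, called atoms. The encoder mainly has to remember which atoms it holds. Inherited atoms thin out geometrically, and the freedom in dividing them is used again in later steps.

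Fix a schedule. In this section and in Section~\ref{sec:upper}, constants may depend on it. Let $r$ be large and $s=\lceil r^{2/3}\rceil$. Let $n$ be the largest multiple of $2^k$ such that $n\av\eta\le(r-3s)\ln2$, and let $K=k+\lceil\log n\rceil$. Thus $n=\Theta(r)$ and $K=O(\log r)$.

We write $|A|$ for the measure of $A$ and call $\ell=\lfloor\log(1/|A|)\rfloor$ the \emph{level} of $A$. A \emph{cell} of level $j$ is an interval $[i2^{-j},(i+1)2^{-j})$. Its \emph{address} is the common $j$-bit prefix of its points. The smallest cell containing $A$ is denoted $J(A)$.

\subsection{Configurations}

The construction uses a \emph{template} $0=\tau_0<\tau_1<\dots<\tau_{Kn}\le1$ of multiples of $2^{-2r}$, chosen in Section~\ref{sec:template}. A \emph{generation} of type $j\in[0..K)$, placed at a point $z$ at level $\ell$, consists of the $n$ \emph{atoms}
$$z+2^{-\ell-s}[\tau_i,\tau_{i+1}),\qquad i\in[jn..(j+1)n).$$
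Step number $t$ creates a generation of type $t\bmod K$. The \emph{age} of a generation is the number of splits it has undergone. A \emph{configuration} is a set $A$ presented as a disjoint union of some atoms of ages $1,\ldots,K$ and an ordered list of half-open intervals, the \emph{chain}. Consecutive intervals of the chain need not be adjacent in $[0,1)$. The boundary between two consecutive intervals is a \emph{junction}.

\paragraph{Divisions.}
Each generation is partitioned in a fixed way into $2^k$ classes of $n'=n2^{-k}$ atoms, named by the words $u_1\cdots u_k\in\{0,1\}^k$. The atoms of a class that are still present form a \emph{group}. A \emph{division} assigns a symbol to every atom of age $0,\ldots,K-1$, subject to the following rule on sizes. Suppose that a group has age $i-1<k$ and the symbols encoded since its creation are $u_1\cdots u_{i-1}$. Then it gives $\lfloor x_in'\rfloor$ atoms to the symbol $u_i$ and the rest to the other symbol. Every other group is divided among the $\sigma$ symbols as evenly as possible, with smaller symbols getting the smaller shares.

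The size of each group is thus determined by the last $K$ symbols. It is within $1$ of $xn'$, where $x$ is the density the group would have without rounding. Whatever the symbols are, $2^{k-i}$ classes have density $x_i$ at age $i\le k$. Another $2^{k-i}$ classes have density $x_{i-1}-x_i$ at that age and are divided evenly afterwards. Consequently, the sum of $n'g(x)$ over all classes and all ages $\ge1$ equals $n\av g$. For $g=h$ and $g=\eta$, the ages $\ge K$ contribute only $O(\log r)$. By Stirling's formula, the number of possible sets of atoms in a configuration (identified by their template indices) is at most
\begin{equation}\label{eq:subsets}
\exp\bigl(n\av h+O(\log^2r)\bigr).
\end{equation}
A group of density $x$ can be divided into parts of densities $y_a$ in $\exp(n'(\sum_a\eta(y_a)-\eta(x))+O(\log r))$ ways. Multiplying over the groups and using $\eta(1)=0$, we see that the number of divisions is
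\begin{equation}\label{eq:divisions}
\exp\bigl((\sigma-1)n\av\eta+O(\log^2r)\bigr)=2^{(\sigma-1)(r-3s)+O(\log^2r)}.
\end{equation}

\paragraph{Steps.}
The initial configuration has the chain $[0,\frac34)$ and $K$ generations placed at $\frac34$ at level~$0$. Their types and group sizes are as if they had been created in steps $1-K,\ldots,0$, in which the symbol $0$ was encoded. Let $c$ be a large constant. A step on $(p,a)$ from a configuration $A$ of level $\ell$ has two stages.
\begin{enumerate}
\item In a longest interval $I$ of the chain, choose $2^k+2$ \emph{sites}: distinct multiples of $2^{-\ell-c}$ at distance at least $2^{-\ell-c}$ from the ends of $I$. There are at most $2^k$ atoms of age $K$. For each of them, split the chain at a separate site and insert the atom there as an ordinary interval. At another site, place a new generation at level $\ell$ and remove its atoms from the chain. At one more site $z$, optionally discard the cell $[z,z+2^{-\ell-2r})$, called a \emph{refuge}.
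\item Choose a division and cut the chain into $\sigma$ consecutive parts at multiples of $2^{-\ell-r}$. For each symbol $b$, the $b$th part and the atoms assigned to $b$ form a configuration $A_b$. The choice must satisfy
\begin{equation}\label{eq:precision}
\bigl||A_b|/|A|-p(b)\bigr|\le2^{3-r}\quad\text{for all }b.
\end{equation}
Continue with $A_a$.
\end{enumerate}
A \emph{run} is any sequence of such steps that starts from a copy of the initial configuration scaled into a cell. Each step multiplies the measure by a factor in $[\theta/2,1-\theta/2]$. Hence the level grows by at most a constant $c_1$ per step, and the atoms have total measure at most $2^{-\ell-s+O(\log r)}$. Moreover, all pieces removed from the chain in first stages, from a given step of level $\ell$ onwards, have total measure $O(2^{-\ell-s})$.

Let us check that the sites exist. A junction created at level $\ell$ is separated from every older junction by a stretch of the chain of length at least $2^{-\ell-c-1}$. As long as both junctions survive, this stretch survives apart from the removed pieces, so the measure stays above $2^{-\ell-c-2}$. This can last only $O(c)$ steps, where the implied constant does not depend on $c$. Thus all junctions, except those created in one earliest step, come from the last $O(c)$ steps. The chain therefore has $O(c)$ intervals, and the longest has length $\Omega(2^{-\ell}/c)$. For large $c$, this exceeds $(2^k+4)2^{-\ell-c}$, as required. We fix such a $c$; from now on the chain has $O(1)$ intervals.

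\subsection{The Template and the Cuts}\label{sec:template}

For a division $f$, let $\mu(f)\in\mathbb R^{\sigma-1}$ be the vector whose $a$th coordinate is the measure of the atoms assigned to symbols less than $a$. We claim that, for a suitable template, in every step
\begin{equation}\label{eq:cube}
\text{every cube of side }2^{-\ell-r}\text{ contains }\mu(f)\text{ for at most }2^s\text{ divisions }f.
\end{equation}
The proof adapts the linear independence argument of Zyablov and Pinsker~\cite{ZP}.

Choose the differences $\tau_{i+1}-\tau_i$ independently and uniformly from $[\frac1{2Kn},\frac1{Kn}]$, and then round them down to multiples of $2^{-2r}$. The vectors $2^\ell\mu(f)$ depend only on the template, the step number modulo $K$, the last $K$ symbols, the set of present atoms, and the differences between $\ell$ and the levels of the generations. This gives $2^{O(r\log r)}$ cases. We show that each of them fails with probability $2^{-\Omega(s^2)}$, which suffices since $s^2\ge r^{4/3}$.

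Suppose that a cube violates \eqref{eq:cube}, and pick a division $f_0$ in it. For a division $f$, define vectors indexed by the atoms: $v_a(f)=\mathbf 1_{f=a}-\mathbf 1_{f_0=a}$. A subspace $U$ of dimension $d$ has $d$ \emph{pivot} coordinates onto which it projects bijectively. A division with all $v_a(f)\in U$ is determined by its values at the pivots, so there are at most $\sigma^d$ such divisions. Hence, starting from $U=\{0\}$, we can repeatedly pick a division in the cube whose vectors enlarge $U$, until $d=\dim U$ first exceeds $s/\log\sigma$.

Given an intermediate space $U$, the number of divisions that raise its dimension by exactly $j\ge1$ is at most
\begin{equation}\label{eq:increment}
2^{j(r-2s+O(\log^2r))}.
\end{equation}
For $\sigma=2$, this follows from \eqref{eq:divisions}. For $\sigma\ge3$, first specify $f$ at the pivots, in at most $2^s$ ways. This determines the vectors $u_a\in U$ that agree with $v_a(f)$ at the pivots. The matrix with columns $v_a(f)-u_a$ has rank $j$. Its $i$th row is the unit vector $\mathbf e_{f(i)}\in\mathbb R^\sigma$ minus a known vector. Next specify $j$ rows that span its row space $R$, together with the values of $f$ there, in $r^{O(1)}$ ways. Now every $f(i)$ is known up to the equivalence $a\sim b\iff\mathbf e_a-\mathbf e_b\in R$. The equivalence classes $C$ satisfy $\sum_C(|C|-1)\le j$. Each symbol receives $n/(\sigma-1)+O(\log r)$ atoms, and $|C|\ln|C|\le(|C|-1)\frac{\sigma\ln\sigma}{\sigma-1}$ by convexity. So at most $\exp(jn\av\eta+O(\log r))$ divisions remain, which proves \eqref{eq:increment}.

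It follows that at most $2^{O(r)+d(r-2s+O(\log^2r))}$ sequences of picked divisions end in dimension $d$. Each sequence supplies $d$ linearly independent vectors with entries in $\{-1,0,1\}$. If its divisions lie in one cube, the products of these vectors with the vector of unrounded atom lengths are $O(2^{-\ell-r})$. The lengths are independent, since the $K$ generations have different types. Each is uniform on a range of size at least $2^{-\ell-s}/(2Kn)$. Some $d\times d$ minor of the $d$ vectors is a nonzero integer. Conditioning on the lengths outside this minor, we bound the probability by $2^{d(s-r+O(\log r))}$. The union bound gives $2^{O(r)-d(s-O(\log^2r))}=2^{-\Omega(s^2)}$. We fix a template satisfying \eqref{eq:cube}.

\paragraph{Permitted cuts.}
Round the cumulative probabilities of $p$ down to multiples of $2^{-r}$. Each division determines $\sigma-1$ ideal cut points in the chain, for which the cumulative values of $|A_b|/|A|$ equal these rounded numbers. The ideal points exist because the atoms have measure $o(|A|)$. Discard the divisions for which an ideal point is within $2^{-\ell-r}$ of the left end of its interval. Their vectors $\mu(f)$ lie in $O(2^{(\sigma-2)r})$ cubes, so by \eqref{eq:divisions} and \eqref{eq:cube} they form a vanishing fraction of all divisions.

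For each remaining division, round the ideal points down to multiples of $2^{-\ell-r}$. The resulting cuts satisfy \eqref{eq:precision}. Multiplying them by $2^{\ell+r}$ and reducing modulo $2^r$ gives a \emph{signature} in $[0..2^r)^{\sigma-1}$. The chain has $O(1)$ intervals, each of length at most $2^{-\ell}$, so a signature arises from $O(2^s)$ divisions. Hence a fraction at least $2^{-3\sigma s}$ of all signatures is available.

All ends of intervals are multiples of $2^{-\ell-3r}$. The set of available signatures depends only on these ends modulo $2^{-\ell}$, the lengths, the groups with their prescribed shares, and the rounded table. There are therefore at most $2^{r^{O(1)}}$ such sets. A sample of $2^{4\sigma s}$ random signatures misses a given one of them with probability at most $\exp(-2^{\sigma s})$. We fix a sample $\Gamma$ that meets them all, and we always use a signature from $\Gamma$ in the second stage.

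An end $\zeta$ created at level $\ell'$ is a multiple of $2^{-\ell'-3r}$, so $2^\ell\zeta$ is an integer once $\ell\ge\ell'+3r$. An end created in a first stage has the form $z+2^{-\ell'-s}\tau_i$ or $z+2^{-\ell'-2r}$, where $z$ is a site. Cuts create only the two outer ends of a chain. Therefore, over all configurations of all runs,
\begin{equation}\label{eq:ends}
2^\ell\zeta\bmod1\ \text{ takes }\
\begin{cases}
r^{O(1)}\text{ values}&\text{for the ends at junctions,}\\
2^{O(s)}\text{ values}&\text{for all ends of intervals and atoms.}
\end{cases}
\end{equation}

\subsection{Pending Bits}

The encoder can output the address of $J(A)$, but it has to remember where the pieces of $A$ lie inside $J(A)$, and they may be far apart. We first show that their positions have short descriptions. There is a set $\mathcal P$ of $2^{O(s)}$ words, closed under taking subwords, such that in every configuration $A$ of level $\ell$,
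\begin{equation}\label{eq:simple}
\begin{gathered}
\text{if }x,y\in A\text{ first differ in bit }i\text{ and }\ell-7r\le i\le\ell,\\
\text{then bits }i,\ldots,\ell\text{ of }x\text{ form a word of }\mathcal P.
\end{gathered}
\end{equation}

Consider the run leading to $A$, and let $\ell_t$ be its level at time $t$. Let $t_1$ be the last time at which either $\ell_t<i$ or $x$ and $y$ lie in one interval or atom. Such a time exists since $\ell_0<i$. Bits $i,\ldots,\ell_{t_1}$ of $x$ form a word $01\cdots1$, $10\cdots0$, or the empty word. Only $O(r)$ steps follow $t_1$.

Call a time after $t_1$ \emph{busy} if $x$ or $y$ lies in an atom, and \emph{quiet} otherwise. A point that enters an atom at level $\ell'$ lies from then on in an interval of length at most $2^{-\ell'-s}$. It can enter another atom only when its interval is a longest one of the chain, which requires level at least $\ell'+s-c$. Hence there are $O(Kr/s)$ busy times.

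Let $[t_2,t_3]$ be a maximal quiet period. At time $t_2$, the points $x$ and $y$ lie in different intervals of the chain. Let $\zeta$ be the end of the interval of $x$ that faces $y$ in the chain order; it is an end at a junction. The segment between $x$ and $\zeta$ stays in the chain until $t_3$, apart from pieces removed in first stages. If such a piece is first removed at level $\ell'$, then $|x-\zeta|\ge2^{-\ell'-c-1}$, because $\zeta$ is not interior to any interval. The total removed length is $O(2^{-\ell'-s})$, so at least half of the segment survives. Thus $|x-\zeta|\le2^{1-\ell_{t_3}}$. By \eqref{eq:ends}, bits $\ell_{t_2}+1,\ldots,\ell_{t_3}$ of $x$ form one of $r^{O(1)}$ fixed words.

Each step not inside a quiet period contributes at most $c_1$ bits. So the word in \eqref{eq:simple} is a subword of a concatenation of $O(Kr/s)$ words from a fixed set of size $r^{O(1)}$. There are $2^{O(r^{1/3}\log^2r)}$ such subwords, and \eqref{eq:simple} follows.

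\paragraph{Epochs.}
It remains to keep the number of pending bits bounded. Put $D=3r+c_1+c$. The encoder works in epochs. An epoch starts with a configuration $A_*$ of level $\ell_*$ such that $J_*=J(A_*)$ has level at least $\ell_*-D$. It ends as soon as the level reaches $\ell_*+3r$.

Let $\mathcal Q$ consist of the $2^{O(s)}$ words $uu'u''$ with $u,u'\in\mathcal P$ and $|u''|\le c_1+c$. A cell of level $\ell_*+D$ in $J_*$ is \emph{marked} if its address relative to $J_*$ belongs to $\mathcal Q$. A refuge is discarded in the first step of the epoch and in no other. It is divided into $2^{O(s)}$ equal cells, the \emph{shelters}, and a fixed rule assigns a separate shelter to each word of $\mathcal Q$.

Suppose that the last configuration $A$ of the epoch contains a marked cell. Then the encoder \emph{restarts}: it replaces $A$ by the initial configuration scaled into the shelter of the first such cell. This increases the measure, from at most $2^{-\ell_*-3r}$ to at least $2^{-\ell_*-2r-O(s)}$.

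Otherwise, $A$ lies in a single cell of level $\ell_*$. Indeed, the longest interval of $A$ contains a cell of level $\ell_*+D$. If $A$ met two cells of level $\ell_*$, that cell would be marked, by \eqref{eq:simple} applied to $A_*$ and to $A$. In both cases the next epoch can start.

At any moment, the output so far is the address of $J_*$ if $A$ contains a marked cell, and the address of $J(A)$ otherwise. These cells are nested, so the output only grows. All choices in a step are made by a fixed rule applied to the configuration rescaled so that $J(A)=[0,1)$. This completes the description of the encoder.

\section{Analysis of FIFO Encoders}\label{sec:analysis}

\subsection{Upper Bound}\label{sec:upper}

The state of the encoder consists of the rescaled configuration, the step number modulo $K$, the last $K$ symbols, and $\ell-\ell_*$. While $A$ contains a marked cell, it also includes the addresses of $J(A)$ and of the refuge relative to $J_*$. The first address is a prefix of a word of $\mathcal Q$. The second is a word of $\mathcal P$ followed by $c$ bits and then by zeros. So these addresses take $2^{O(s)}$ values.

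The rescaled configuration is determined by the set of present atoms and by $O(K)$ ends: those of the chain intervals and those of one atom in each nonempty generation. The level of $J(A)$ is at least $\ell-2D\ge\ell-7r$. By \eqref{eq:simple} and \eqref{eq:ends}, each end therefore takes $2^{O(s)}$ values. Together with \eqref{eq:subsets}, this bounds the number of states by
\begin{equation}\label{eq:states}
\exp\bigl(n\av h+O(sK)\bigr)=2^{r\av h/\av\eta+o(r)}.
\end{equation}

For decoding, let $\hat A$ be the union of $A$ and the shelters of the marked cells contained in $A$; at the start of an epoch, let $\hat A=A$. Given the table, the $\sigma$ possible next values of $\hat A$ are disjoint subsets of the current one. The output is the address of a cell containing $\hat A$, and its length tends to infinity. The decoder simulates the encoder and keeps the cell addressed by the bits read so far. To decode a symbol, it reads bits until this cell lies in one of the $\sigma$ sets. This happens after finitely many bits because each set is a finite union of cells. By induction, the cell is then a maximal cell contained in the new $\hat A$. There are $2^{O(s)}$ such cells, so \eqref{eq:states} also bounds the number of states of the decoder.

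The output length is at most $\log(1/|A|)$, and restarts only increase $|A|$. Hence the left side of \eqref{eq:red} is at most $1$ plus the sum over the steps of $-\log(1+\xi_a)$, where $1+\xi_a=|A_a|/(p(a)|A|)$. By \eqref{eq:precision}, $\xi_a=O(2^{-r})$, so the worst-case redundancy is $O(2^{-r})$. Only the refuge is lost in a split, so $\sum_ap(a)\xi_a\ge-2^{1-2r}$. Since $-\ln(1+\xi)=-\xi+O(\xi^2)$, the expected redundancy is $O(2^{-2r})$. Taking schedules that approach the infimum in \eqref{eq:gamma}, we obtain the upper bound.

\begin{theorem}\label{thm:upper}
Fix $\sigma\ge2$ and $\theta\in(0,1/\sigma)$. For tables with all probabilities at least $\theta$, there is a FIFO encoder with at most $N$ states whose worst-case redundancy is at most $N^{-1/\gamma_\sigma+o(1)}$ and whose expected redundancy is at most $N^{-2/\gamma_\sigma+o(1)}$, as $N\to\infty$. Its decoder also has at most $N$ states.
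\end{theorem}

\subsection{A Potential Function}\label{sec:potential}

Put $\gamma=\gamma_\sigma$, $\beta=\gamma-1$, and $\rho=\gamma/(\sigma-1)$. For the lower bound, we need a continuous function $W$ on $[0,1]$ with $W(0)=W(1)=0$ and the following properties:
\begin{itemize}
\item[(W1)] $W$ is concave;
\item[(W2)] $W-(1+\rho)h$ is convex;
\item[(W3)] if $y_0,\ldots,y_{\sigma-1}\ge0$ and $x=\sum_ay_a\le1$, then
$$W(x)+\rho\Bigl(\sum_a\eta(y_a)-\eta(x)\Bigr)\le h(x)+\frac1\sigma\sum_aW(y_a).$$
\end{itemize}
Let $\varphi=h-\gamma\eta$, that is, $\varphi(x)=\eta(1-x)-\beta\eta(x)$. In terms of $\Phi=W-\sigma\rho\eta$, property (W3) reads
\begin{equation}\label{eq:bellman}
\Phi(x)\le\varphi(x)+\frac1\sigma\sum_a\Phi(y_a).
\end{equation}
Let $F=\varphi^+$, so that $F(x)=\varphi(x)+F(x/\sigma)$. With $\alpha=\beta\sigma/(\sigma-1)$, we have
\begin{equation}\label{eq:F2}
F''(x)=\frac\alpha x-\frac1{1-x}-\chi(x),\qquad\text{where }\ \chi(x)=\sum_{j\ge1}\frac{\sigma^{-2j}}{1-x\sigma^{-j}}.
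\end{equation}

\paragraph{At least three symbols.}
Take $\Phi=F$. By the definition of $\gamma$, $F(1)=F(1/\sigma)=0$. The function $W$ equals $h^+$ minus a linear function, which gives (W1). For $j\ge1$, the second derivative of $h(x\sigma^{-j})$ is at least $\sigma^{-j}h''(x)$. Since $\sum_{j\ge1}\sigma^{-j}\le\rho$, we get (W2).

Inequality \eqref{eq:bellman} says that $\sum_aF(x\pi_a)-\sigma F(x/\sigma)\ge0$ for every distribution $\pi$ and every $x\le1$. Use the expansion $\eta(1-u)=u-\sum_{i\ge2}\frac{u^i}{i(i-1)}$ and the inequality $\sum_a\pi_a^i\ge\sigma^{1-i}$. They show that the left side is a multiple of $x$ minus a nonnegative combination of $x^2,x^3,\ldots$. So it suffices to treat $x=1$.

By \eqref{eq:F2}, $F$ is strictly convex up to some point and strictly concave after it. A minimizer of $\sum_aF(\pi_a)$ has at most one coordinate beyond that point, and all its coordinates up to that point are equal. It therefore remains to show that $g(z)=F(z)+(\sigma-1)F(y)\ge0$, where $z\in[1/\sigma,1]$ and $y=\frac{1-z}{\sigma-1}$. By \eqref{eq:gamma-bound}, $0<\alpha<1$. As $\chi'$ is positive and increasing,
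$$g'''(z)\le-\frac\alpha{z^2}-\frac{1-\alpha}{(1-z)^2}+\frac1{(\sigma-1)^2(1-y)^2}\le-1+\frac{\sigma^2}{(\sigma-1)^4}<0.$$
Thus $g'$ is concave and vanishes at $1/\sigma$, so once negative it stays negative. Since $g(1/\sigma)=g(1)=0$, we conclude that $g\ge0$.

\paragraph{Two symbols: the gain of an uneven split.}
For the rest of this subsection, $\sigma=2$. Put $V(x)=F(x/2)$ and $\Delta(y,z)=2V(y+z)-F(y)-F(z)$. For now, treat $\beta\ge0.57$ as a free parameter in the definitions of $\varphi$, $F$, and $V$. Write $y,z=(1-d\mp t)/2$. As a function of $t$, the quantity $\Delta$ vanishes at $0$ together with its derivative. By \eqref{eq:F2},
$$-4\Delta''=\sum_{w\in\{y,z\}}\Bigl(\frac d{w(w+d)}+\frac{2\beta-1}w-\chi(w)\Bigr).$$
The first terms sum to at least $8d$, by convexity in $w$. The other terms decrease in $w$, so we may replace $w$ by $(1\mp t)/2$ in them. The sum $\chi(\frac{1-t}2)+\chi(\frac{1+t}2)$ is a power series in $t^2$ with nonnegative coefficients. It equals $0.8535\ldots$ at $t=0$ and $0.9400\ldots$ at $t=1$. Hence $-4\Delta''\ge8d+0.56/(1-t^2)-0.854-0.087t^2$. Integrating twice and putting $u=t^2$, we obtain
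\begin{equation}\label{eq:Delta}
\Delta\le Q(u)-du,\qquad Q(u)=0.037u-0.0098u^2-0.0046u^3-0.0025u^4.
\end{equation}
In particular, $\Delta\le0.037$ always, and $\Delta\le0$ for $d\ge0.037$.

\paragraph{Two symbols: the value of $\gamma_2$.}
The schedule $(1,0.93)$ gives $\av h/\av\eta=1.5723\ldots$. To prove $\gamma_2\ge1.57$, set $\beta=0.57$; we must show that $\av\varphi\ge0$ for every schedule. Summing the series gives $V(1)=0.01133\ldots$ and $V'(1)=0.339\ldots$. On $[0.963,1]$, we have $|V''(x)|=|\beta/x-\chi(x)|<0.04$, so $0.33\le V'\le0.35$ there. Define
$$\lambda(d)=V(1)-0.14\eta(d)+d/4\quad\text{for }d<0.037,\qquad\lambda(d)=0\quad\text{otherwise}.$$
The identity $\max_{d\ge0}(\eta(d)-bd)=e^{-1-b}$ shows that $\lambda\ge0$. We claim that
\begin{equation}\label{eq:lambda}
\Delta(y,z)\le2\lambda(d)-\lambda(d'),\qquad\text{where }d=1-y-z,\quad d'=1-z.
\end{equation}
For $U(x)=V(x)-\lambda(1-x)$, this says that $2U(y+z)\le F(y)+\varphi(z)+U(z)$. Since $U\le V$, telescoping along the schedule then yields $\av\varphi\ge U(1)=0$.

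If $d\ge0.037$, then \eqref{eq:lambda} is immediate from \eqref{eq:Delta}. If $d<0.037\le d'$, then \eqref{eq:Delta} and the same identity give
$$\Delta-2\lambda(d)\le Q(u)+0.0173e^{-3.5u}-0.0226.$$
Bound the concave function $Q$ by $0.037u$ on $[0,\frac12]$. On $[\frac12,1]$, bound it by $0.0141+0.0074u$, which lies above its tangent at $0.8$. The two resulting functions are convex and negative at the ends of their ranges, as needed.

Finally, let $d'=d+y<0.037$. Expanding the definitions,
\begin{align*}
2\lambda(d)-\lambda(d')-\Delta={}&\bigl(V(1)-2V(1-d)+V(1-d')\bigr)+F(y)+\varphi(1-d')\\
&-0.28\eta(d)+d/2+0.14\eta(d')-d'/4.
\end{align*}
The bracket is at least $0.33d-0.35y$. Also, $F(y)\ge2y-0.7y^2-1.14(\eta(y)+y\ln2)\ge1.18y-1.14\eta(y)$ and $\varphi(1-d')\ge\eta(d')-0.57d'$. So the expression is at least
$$1.14\bigl(\eta(d')-\eta(y)\bigr)-0.28\eta(d)+0.01d'.$$
The tangents of $\eta$ at $d'$ and at $e^{-6}d'$ give $\eta(d')-\eta(y)\ge d(\ln\frac1{d'}-1)$ and $\eta(d)\le d(\ln\frac1{d'}+5)+e^{-6}d'$. We are left with at least $d(0.86\ln\frac1{d'}-2.54)\ge0$. This proves \eqref{eq:lambda}, and hence
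$$1.57\le\gamma_2<1.5724.$$

\paragraph{Two symbols: the potential.}
Return to $\beta=\gamma_2-1$. We obtain (W2) by taking a supremum over histories, and then (W1) by taking a concave envelope. This two-sided regularization is in the spirit of Bernard's construction of smooth subsolutions~\cite{Bernard}. In terms of $\Phi$, property (W2) says that $\Phi-\omega$ is convex, where $\omega(x)=\varphi(x)+\gamma\eta(1-x)$.

Let $E(x)=\max(x-\frac35,0)^2$ and $T=F-E$. By \eqref{eq:Delta}, $\Delta(y,z)\le E(y+z)$. Also $E(y)+E(z)\le E(y+z)$, so $T$ satisfies \eqref{eq:bellman}. The function $T-\omega$ is convex: its second derivative is $\beta/x-\chi(x)-E''(x)+\gamma/(1-x)$, and $\chi<0.61$.

Next, let $S(x)$ be the supremum, over the schedules with $k\ge1$ and $x_k=x$, of
\begin{equation}\label{eq:history}
F(x)-2^k\av\varphi=-\sum_{i\le k}2^{k-i}F(x_{i-1}-x_i)-\sum_{i<k}2^{k-i}\varphi(x_i).
\end{equation}
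The definition of $\gamma_2$ gives $\av\varphi\ge0$, so $S\le F$. Appending $z=x-y$ to a schedule shows that $2S(x)\le2\varphi(x)+F(y)+S(z)$. Put $\Phi=\max(T,S)$. Then $\Phi=T=F$ on $[0,\frac35]$. The smaller part of any split is at most $\frac12$, so $\Phi$ satisfies \eqref{eq:bellman}. Furthermore, $-F(1-x)\le\Phi(x)\le2\varphi(x)$, so $\Phi$ is continuous at $1$ and $\Phi(1)=0$.

To see that $S-\omega$ is convex on $[\frac35,1]$, write $x=1-d$ and $x_i=1-t_id$, where $0=t_0\le\dots\le t_k=1$. Fix the numbers $t_i$, and let $f(d)$ be the value of \eqref{eq:history}. We have $F''(y)\le2\beta/y$. Since $\beta\le\frac35$, we also have $\varphi''(1-d)=\frac\beta{1-d}-\frac1d\le-\frac\beta d$ for $d\le\frac25$. Therefore
$$d\,f''(d)\ge-2\beta\sum_{i\le k}2^{k-i}(t_i-t_{i-1})+\beta\sum_{i<k}2^{k-i}t_i=-2\beta,$$
whereas $d\,\omega''(1-d)\le-\beta-\gamma<-2\beta$. Thus $S-\omega$ is a supremum of convex functions on $[\frac35,1]$. The function $\Phi-\omega$ is now convex on each side of $\frac35$. It also dominates the convex function $T-\omega$, with equality at $\frac35$. Hence it is convex on $[0,1]$.

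We have shown that $W_0=\Phi+2\gamma\eta$ has all the required properties except possibly (W1). Let $W$ be its least concave majorant. At an interior point where $W=W_0$, a supporting line of $W_0-(1+\gamma)h$ also supports $W-(1+\gamma)h$ from below. Near any other interior point, $W$ is affine. So $W-(1+\gamma)h$ has a local supporting line everywhere, and (W2) holds. For (W3), write $W(x)$ as a convex combination of values $W_0(x')$ whose arguments have mean $x$. Apply (W3) for $W_0$ to each $x'$, split in the proportion $y_0:y_1$, and average. The term multiplied by $\rho$ is linear in $x'$, while $h$ and $W\ge W_0$ are concave. This gives (W3) for $W$.

\subsection{An Entropy Inequality}

By (W1), $W\ge0$. Property (W3) with a single nonzero $y_a$ gives $W\le2h$. For a random subset $Y$ of $[0..M)$, define
$$\mathcal W(Y)=\sum_{i\in[0..M)}\E\,W\bigl(\Pr[\,i\in Y\mid Y\cap[0..i)\,]\bigr).$$
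Replacing $W$ by $h$ here gives $H(Y)$, so $0\le\mathcal W(Y)\le2H(Y)$.

Let $Y$ be the disjoint union of random sets $Y_0,\ldots,Y_{\sigma-1}$. Fix $i$. Let $X=\Pr[i\in Y\mid Y\cap[0..i)]$. Let $y_a$ be the probability that $i\in Y_a$ given all the sets $Y_b\cap[0..i)$, and let $x=\sum_ay_a$. By the chain rule, $H(Y_0,\ldots,Y_{\sigma-1}\mid Y)$ is the sum over $i$ of
$$\E\Bigl[\sum_a\eta(y_a)-\eta(x)+h(x)-h(X)\Bigr].$$
By (W3), $\rho$ times this term is at most
$$\E\bigl[(1+\rho)h(x)-W(x)-\rho h(X)\bigr]+\frac1\sigma\sum_a\E\,W(y_a).$$
The conditional expectation of $x$ given $Y\cap[0..i)$ is $X$. By (W2) and Jensen's inequality, the first summand is at most $\E[h(X)-W(X)]$. Similarly, by (W1), $\E\,W(y_a)$ is at most the $i$th term of $\mathcal W(Y_a)$. Hence
$$\rho\,H(Y_0,\ldots,Y_{\sigma-1}\mid Y)\le H(Y)-\mathcal W(Y)+\frac1\sigma\sum_a\mathcal W(Y_a).$$
When we sum this over the nodes $v$ of a tree with weights $\sigma^{-|v|}$, the terms with $\mathcal W$ telescope, and we arrive at the following inequality.

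\begin{theorem}\label{thm:entropy}
Let $Y_v$ be jointly distributed random subsets of a finite set, indexed by the words $v$ of length at most $m$ over $[0..\sigma)$. Suppose that $Y_v$ is the disjoint union of the sets $Y_{va}$ whenever $|v|<m$. Then
$$\frac{\gamma_\sigma}{\sigma-1}\sum_{|v|<m}\sigma^{-|v|}H\bigl((Y_{va})_a\mid Y_v\bigr)\le(m+2)\max_vH(Y_v).$$
\end{theorem}

\subsection{Lower Bound}

Consider a FIFO encoder with $N$ states and redundancy at most $\varepsilon$, where $\varepsilon>0$ is small. Put $\delta=\varepsilon$ in the case of worst-case redundancy and $\delta=\sqrt\varepsilon$ in the case of expected redundancy. Let $m=\lceil\sqrt{\ln(1/\delta)}\,\rceil$. We show that $\ln N\ge\gamma_\sigma\ln(1/\delta)-O(m)$, and we may assume that $N\le\delta^{-2}$. Constants denoted by $C$ may depend on the encoder and on $\varepsilon$; those in $O(\cdot)$ do not. A \emph{random table} is uniform among the tables whose first $\sigma-1$ entries are multiples of $\varepsilon$.

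\paragraph{Sets of outputs.}
Suppose that two infinite inputs agree up to and including $p_i$ but differ in $a_i$. Since the decoder distinguishes them, their outputs differ in some position. It follows that every infinite input has an infinite output: otherwise, we could change a symbol after the last bit has been emitted. There are finitely many distinct triples (state, output word, next state), so the set of infinite outputs from a reachable state is compact. By compactness, the two outputs above differ within $C$ bits after the part emitted before step $i$.

Below we choose a reachable state $q$ and start the encoder there. Fix a horizon $L$ that is large compared with all outputs under consideration. For a finite input $\iota$ with output $w(\iota)$, let $B(\iota)$ be the set of $L$-bit prefixes of the outputs of all infinite extensions of $\iota$. For a fixed table, the $\sigma$ one-step extensions of $\iota$ give disjoint subsets of $B(\iota)$. If the encoder can return to $q$ after $\iota$, then
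\begin{equation}\label{eq:count}
\log\bigl(|B(\emptyset)|/|B(\iota)|\bigr)\le|w(\iota)|+C,
\end{equation}
with $C$ independent of $L$. Indeed, after at most $C$ further bits, any output from $q$ can follow. Deleting the last $j$ bits of the words of a set shrinks it by a factor of at most $2^j$.

Given a \emph{root} input $\iota$, attach independent random tables $p_v$ to the words $v$ of length less than $m$. Each word $v$ with $|v|\le m$ then defines an extension of $\iota$. Let $B_v$ be its set of output prefixes, $b_v=|B_v|/|B(\iota)|$ its \emph{density}, and $w_v$ its additional output. Let $P(v)$ be the product of the probabilities along $v$. We claim that, for some root, with probability at least $\frac12$,
\begin{equation}\label{eq:good}
|b_v-P(v)|\le2^{O(m)}\delta\quad\text{and}\quad|w_v|\le2^{O(m)}\qquad\text{for all }v.
\end{equation}

\paragraph{The root for worst-case redundancy.}
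Choose $q$ so that the encoder can return to $q$ from every state reachable from it. For an input $\iota$ of length $t$, define its \emph{excess} as
$$\Bigl(\log\frac{|B(\emptyset)|}{|B(\iota)|}-\mathrm{cost}(\iota)-\varepsilon t\Bigr)+\varepsilon\bigl(|w(\iota)|-\mathrm{cost}(\iota)-\varepsilon t\bigr).$$
By \eqref{eq:red} and \eqref{eq:count}, the excess is bounded above independently of $L$. Start from the empty input. While some extension by at most $m$ steps raises the excess by more than $\varepsilon$, pass to that extension. The process stops after a number of rounds bounded independently of $L$, and we take the result as the root. Then, for all tables and all $v$,
$$\log\frac{P(v)}{b_v}+\varepsilon|w_v|\le O(m\varepsilon).$$
Thus $b_v\ge P(v)(1-O(m\varepsilon))$. At each depth, the $b_v$ sum to at most $1$ and the $P(v)$ sum to $1$, so $b_v\le P(v)+O(m\varepsilon)$. Substituting this back and using $P(v)\ge\theta^m$, we get $|w_v|\le2^{O(m)}$. This proves \eqref{eq:good}.

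\paragraph{The root for expected redundancy.}
Feed the encoder with independent random tables and symbols drawn from them. Its states form a finite Markov chain. The long-run redundancy is an average over the reachable closed classes, so it is at most $\varepsilon$ in one of them. Choose $q$ in that class.

The \emph{loss} of a step with table $p$ is $\kappa=\sum_ap(a)\log(p(a)/\pi_a)$, where $\pi_a$ is the factor by which $|B|$ shrinks on the symbol $a$. Since $\sum_a\pi_a\le1$, we have $\kappa\ge0$, and Pinsker's inequality gives $|\pi_a-p(a)|=O(\sqrt\kappa)$. Charge each step its loss plus $\varepsilon$ times its output length. By \eqref{eq:count}, the expected total charge of $t$ steps is at most $O(\varepsilon t)+C$. Taking $t$ large and averaging, we find a root after which the next $m$ steps have expected charge $O(m\varepsilon)$.

Given the tables $p_v$, the random input passes through $v$ with probability $P(v)\ge\theta^m$. So the expected total charge of all steps in the tree is at most $2^{O(m)}\varepsilon$. Markov's inequality now gives \eqref{eq:good} with probability at least $\frac12$.

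\paragraph{Passing to exact partitions.}
Let $\mathcal F$ be the family of all sets $B_v$ that arise from choices of tables satisfying \eqref{eq:good}. Such a set is determined by $w_v$ and by the state reached, and its density is at least $\theta^m/2$. Different words $w_v$ of the same length give disjoint sets, so at most $2\theta^{-m}$ words of each length occur. Hence
$$|\mathcal F|\le N2^{O(m)}.$$

Under \eqref{eq:good}, the sets at depth $m$ cover all but a fraction $\delta_1=2^{O(m)}\delta$ of $B(\iota)$. Sample $M=\lfloor1/(4\delta_1)\rfloor$ elements of $B(\iota)$ independently and uniformly. The \emph{trace} of a set is the set of indices of the samples that lie in it. For tables satisfying \eqref{eq:good}, all samples are covered with probability at least $\frac34$. Put $\delta_2=(2\ln|\mathcal F|+2)/M\le2^{O(m)}\delta$. With probability at least $1-|\mathcal F|^2e^{-\delta_2M}\ge\frac34$, any two members of $\mathcal F$ whose densities differ by more than $\delta_2$ have different traces.

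We can therefore fix a sample with this separation property for which the following event $G$, over the choice of tables, has probability at least $\frac14$: condition \eqref{eq:good} holds and all samples are covered. Let $Y_v$ be the trace of $B_v$. Conditionally on $G$, these random sets satisfy the hypothesis of Theorem~\ref{thm:entropy}, and $H(Y_v)\le\ln N+O(m)$.

On $G$, the traces $Y_v$ and $Z_v=(Y_{va})_a$ determine the densities $b_v$ and $b_{va}$ up to $\delta_2$. Since $p_v(a)=P(va)/P(v)$, they confine $p_v$ to a cube of side $2^{O(m)}\delta$. Before conditioning, $p_v$ is independent of $Y_v$. Hence, for all values $Y$ and $Z$,
$$\Pr[Y_v=Y,\ Z_v=Z\mid G]\le\Pr[Y_v=Y]\cdot2^{O(m)}\delta^{\sigma-1}.$$
Take logarithms and average conditionally on $G$. The Kullback--Leibler divergence of the conditional law of $Y_v$ from its unconditional law is nonnegative. So, conditionally on $G$,
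$$H(Z_v\mid Y_v)\ge(\sigma-1)\ln(1/\delta)-O(m).$$
Theorem~\ref{thm:entropy} now gives $\gamma_\sigma m(\ln(1/\delta)-O(m))\le(m+2)(\ln N+O(m))$. By the choice of $m$, this is the desired bound.

\begin{theorem}\label{thm:lower}
Fix $\sigma\ge2$ and $\theta\in(0,1/\sigma)$. Consider a FIFO encoder with $N$ states that accepts all tables with probabilities at least $\theta$. If its worst-case redundancy is at most $\varepsilon$, then
$$N\ge\varepsilon^{-\gamma_\sigma}\,2^{-O(\sqrt{\log(1/\varepsilon)})}\qquad\text{as }\varepsilon\to0.$$
If its expected redundancy is at most $\varepsilon$, the same holds with $\gamma_\sigma/2$ in place of $\gamma_\sigma$. Thus both exponents in Theorem~\ref{thm:upper} are optimal.
\end{theorem}

\section{Rarely Changing Tables}\label{sec:static}

Many compressors rebuild their tables only from time to time. Suppose that the input consists of blocks of $m\ge2$ symbols and that the table is constant within each block. A block is then a single symbol of an alphabet of size $\sigma^m$, with all probabilities at least $\theta^m$. The decoder knows its distribution as soon as it receives the first table of the block. So Theorem~\ref{thm:upper} applies to the blocks.

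Buffering one block multiplies the numbers of states of the encoder and the decoder by $O(\sigma^m)$, which does not depend on $N$. By \eqref{eq:gamma-bound}, $\gamma_{\sigma^m}<1+1/(m\ln\sigma)$. If the table never changes, we may take $m$ arbitrarily large. This proves our last theorem.

\begin{theorem}\label{thm:static}
Fix $\sigma\ge2$, $\theta\in(0,1/\sigma)$, and $m\ge2$, and put $g=1+1/(m\ln\sigma)$. Suppose that all probabilities are at least $\theta$ and the table changes only between consecutive blocks of $m$ symbols. Then, for all large $N$, there are a FIFO encoder and a decoder with at most $N$ states each, with worst-case redundancy at most $N^{-1/g}$ and expected redundancy at most $N^{-2/g}$. If the table never changes, these bounds can be replaced by $N^{-1+o(1)}$ and $N^{-2+o(1)}$.
\end{theorem}

\section{Conclusion and Open Problems}\label{sec:conclusion}

For a fixed alphabet and probabilities bounded away from zero, a FIFO encoder can match the worst-case guarantee of tANS up to a factor $N^{o(1)}$ when the table is static. It cannot do so when the table may change at every symbol, and then the optimal exponent is $\gamma_\sigma$. Several questions remain.

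(i) Theorem~\ref{thm:lower} also applies to encoders that accept arbitrarily small probabilities, but Theorem~\ref{thm:upper} needs a fixed $\theta$. We do not know the optimal exponents without this restriction.

(ii) The lower-order terms of our construction are large, its template is random, and its transitions are defined by exhaustive search. Is there an explicit encoder with exponent below $2$ that uses a constant number of word operations per symbol?

(iii) Theorem~\ref{thm:static} does not use the product form of the distribution of a block, and Theorem~\ref{thm:lower} does not cover such restricted inputs. The optimal exponent for blocks of a given length $m\ge2$ is open.

\end{document}
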